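\documentclass{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dur}{\mathrm{dur}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Worst-Case Duration of Coalition Formation\\ by Local Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Apt and Witzel, coalitions form through improving merges
and splits. We study how long this takes under the best possible schedule, and
how much stronger rules help. We allow any improving step that dissolves at
most $r$ coalitions or creates at most $r$ coalitions. For $n$ players, total
comparison relations and $x=n/r\to\infty$, the worst-case length of a shortest
iteration is $(\Theta(x/\ln x))^n$, and we determine the constant within a
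factor of two. The lower bound holds in a utilitarian TU-game in which all
iterations have the same outcome. For partial comparison relations and
$r=o(n/\ln^3 n)$ the worst case is $((1+o(1))\,n/(\e\ln n))^n$, the same as
for merges and splits alone. Dominance with respect to two TU-games already
attains it.
\end{abstract}

\section{Introduction}

\subsection{Approach}

Apt and Witzel \cite{AW09} model coalition formation as the iteration of two
rules, merge and split, each applied only if it is an improvement according to
a given comparison relation. They show that all iterations terminate, give a
condition under which the outcome is unique, and propose to extend the model
by transfers and swaps. The two rules have since been widely used as a
distributed algorithm, notably in communication networks \cite{SHDHB09}.

An outcome is useful as a prediction only if the players can reach it. The
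termination argument bounds the number of steps merely by the number of all
partitions. One may hope that this is far from the truth when the outcome is
unique, when the steps are well chosen, or when more rules are available. We
examine these three hopes together.

To treat all extensions at once we use the \emph{$r$-regroup} rule. It
replaces some coalitions by any preferred partition of their members, provided
that at most $r$ coalitions are dissolved or at most $r$ are created. For
$r=1$ this is merge and split, for $r=2$ it includes transfers and swaps, and
for $r=n$ one step always suffices. The \emph{duration} of a comparison
relation is the length of a shortest iteration from the worst initial
partition.

Our main result, Theorem~\ref{thm:total}, concerns total comparison relations,
such as the utilitarian order of a TU-game. As $n/r\to\infty$, their largest
duration lies between
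\[
\left(\frac{(1-o(1))\,n}{\e\,(2r-1)\ln(n/r)}\right)^{n}
\qquad\text{and}\qquad
\left(\frac{(1+o(1))\,n}{\e\,r\ln(n/r)}\right)^{n}.
\]
So the worst case is superexponential for every $r=o(n)$. In the game that
gives the lower bound, every iteration from every partition ends in the social
optimum. From the chosen initial partition, however, there is only one
iteration. For comparison, dynamic programming finds the social optimum of any
TU-game with $O(3^n)$ arithmetic operations \cite{Yeh86}.

Comparison relations need not be total, and this changes the answer. In
Theorem~\ref{thm:partial} we show that for $r=o(n/\ln^3 n)$ the largest
duration over all comparison relations equals the number of all partitions, up
to a factor $\e^{o(n)}$. It suffices that each step must improve two criteria.
For $r=\sqrt n$, for example, the worst case is $n^{(1/2+o(1))n}$ with one
criterion and $n^{(1+o(1))n}$ with two. In both theorems the games are
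unrestricted: we do not require small values or a short description.

The difficulty in the lower bounds is that comparisons ignore their context. A
few coalitions that gain by regrouping gain in every partition that contains
them, so we cannot just rank the partitions along a long path. Instead we
construct a large family of collections in which no $r$ coalitions can be
profitably regrouped. One large coalition then enumerates this family by
absorbing and releasing small ones. Its state is encoded in its own
membership, in such a way that no $r$-regroup step can skip any part of the
enumeration.

\subsection{Related work}

The closest works are \cite{AW09} and the earlier paper of Apt and Radzik
\cite{AR06}. The latter introduces transfers and exchanges and shows by
examples that simple rules can get stuck before the optimum. Our results
concern the time needed even when they cannot get stuck. To make the outcome
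unique we route unwanted partitions through the grand coalition, a device
taken from Example~6.6 of \cite{AR06}.

Convergence times have been studied for other dynamics, for example in hedonic
games \cite{HVW18,BBW22}. In the model of deliberation of \cite{EGG22},
transitions involving $k$ coalitions terminate within $k^n$ steps, and for
$k=2$ some sequences have length $2^{\Omega(\sqrt n)}$. These results concern
different preferences and moves.

For the utilitarian order our rules are a form of local search. Lower bounds
valid for every schedule are known there from tight PLS-reductions
\cite{SY91} and from direct constructions, recently \cite{KV26,HHH26}.
PLS-completeness of weighted set problems with small neighbourhoods is proved
in \cite{DS10}. Unlike ours, these results apply to succinct instances, but
they do not give a trade-off between the size of the neighbourhood and the
number of steps. We know of no earlier matching bounds of this kind for
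partitions.

Several of our tools are standard. Long paths without shortcuts in the Boolean
cube, for objective functions with no additivity requirement, appear in
\cite{HGD94,Rud96}. Random set systems that resist exchanges of linear size
were used in \cite{SW13} to bound the quality of local optima. We also use the
deletion method \cite{AS16} and a robust form of the superimposed codes of
\cite{KS64}. We prove the versions we need.

\subsection{Plan of the paper}

Section~\ref{sec:rules} defines the rules and the duration, and
Section~\ref{sec:upper} proves the upper bounds. The lower bounds are prepared
in three steps. We count rigid collections in Section~\ref{sec:rigid},
enumerate them by a program in Section~\ref{sec:programs}, and turn programs
into games in Section~\ref{sec:games}. The two theorems follow in
Section~\ref{sec:main}. Section~\ref{sec:appl} draws some consequences and
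Section~\ref{sec:concl} lists what remains open.

\section{Comparing and regrouping collections}
\label{sec:rules}

We use the terminology of \cite{AW09}. There is a set $N$ of $n$ players. A
\emph{coalition} is a non-empty set of players and a \emph{collection} is a
family of disjoint coalitions. A collection with union $S$ is a
\emph{partition} of $S$; if $S$ is not mentioned, it is $N$. A
\emph{comparison relation} $\rhd$ relates only partitions of the same set. It
is irreflexive and transitive, and for collections on disjoint sets of players
it satisfies
\begin{align*}
A\rhd B\text{ and }C\rhd D&\ \text{ imply }\ A\cup C\rhd B\cup D,\tag{m1}\\
A\rhd B&\ \text{ implies }\ A\cup C\rhd B\cup C.\tag{m2}
\end{align*}
We call $\rhd$ \emph{total} if it is the strict part of a relation $\unrhd$
that satisfies (m2) and is a total preorder on the partitions of each set.

A \emph{TU-game} assigns a real value $v(S)$ to each coalition. For a family
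$A$ of coalitions we write $v(A):=\sum_{S\in A}v(S)$, and likewise for other
functions on coalitions. The \emph{utilitarian order} has $A\rhd B$ iff
$v(A)>v(B)$. It is total, as are the leximin order of \cite{AW09} and, for
positive values, the Nash order. Adding $\lambda|S|$ to every $v(S)$ does not
change the utilitarian order, so all games below can be made non-negative.

For an integer $r\ge1$ we consider the following rule on partitions of $N$.
\begin{description}
\item[$r$-regroup:] $A\cup C\to B\cup C$, where $B\rhd A$ and
$\min(|A|,|B|)\le r$.
\end{description}
A step with $|B|=1$ is a \emph{merge} and a step with $|A|=1$ is a
\emph{split}. Put
\[
\delta(P,P'):=\min(|P\setminus P'|,\,|P'\setminus P|).
\]
If $P\to P'$ by $r$-regroup, then $\delta(P,P')\le r$, and $P'\rhd P$ by (m2).
Hence no partition occurs twice in a sequence of steps. A partition is
\emph{closed} under some rules if none of them applies to it. An
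\emph{iteration} is a sequence of steps that ends in a closed partition, its
\emph{outcome}.

\begin{definition}
The \emph{duration} $\dur_r(\rhd)$ is the least $t$ such that from every
partition some iteration of $r$-regroup has at most $t$ steps.
\end{definition}

The condition for a unique outcome given in \cite{AW09} also makes the
duration small. Let $C[P]$ consist of the non-empty intersections of
$\bigcup C$ with the coalitions of $P$. The partition $P$ is
\emph{$\mathbb D_c$-stable} if $C[P]\rhd C$ for every collection $C\ne C[P]$.

\begin{note}\label{note:stable}
If a $\mathbb D_c$-stable partition $P$ exists, then $\dur_r(\rhd)\le n$.
\end{note}
\begin{proof}
Split each coalition $S$ that meets several coalitions of $P$ into $\{S\}[P]$.
Then merge the pieces of each coalition of $P$ that has several pieces. Each
phase takes at most $n/2$ steps. The partition $P$ is preferred to all others,
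so it is closed.
\end{proof}

We shall see that uniqueness of the outcome alone has no such consequence.
Throughout, the constants in $O(\cdot)$ are absolute. We repeatedly use the
standard estimate
\begin{equation}\label{eq:binom}
\sum_{i\le d}\binom ai\le(\e a/d)^d\qquad\text{for real $d$ with }0<d\le a.
\end{equation}

\section{Upper bounds}
\label{sec:upper}

Define
\[
F(n,r):=\sum_{j=1}^n\binom nj\lceil j/r\rceil^{\,n-j}.
\]

\begin{lemma}\label{lem:schedule}
Every comparison relation satisfies $\dur_r(\rhd)\le F(n,1)$. If $\rhd$ is
total, then $\dur_r(\rhd)\le(n+1)F(n,r)$.
\end{lemma}
\begin{proof}
Order the players. Given a partition $P$, list its coalitions by their least
members and cut the list into consecutive groups of $r$, the last possibly
shorter. Let $\Gamma(P)$ be the partition formed by the unions of the groups.
It is determined by the set of the $j=|P|$ least members and by the group of
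each other player. So $\Gamma$ takes at most $F(n,r)$ values. For $r=1$ we
have $\Gamma(P)=P$. Thus there are at most $F(n,1)$ partitions, which proves
the first claim.

Now let $\rhd$ be total. As long as the current partition is not closed,
perform the following round. Make an arbitrary step, obtaining $P$. Then treat
the groups of $P$ in turn. If a group is not a $\unrhd$-greatest partition of
its union, replace it by one that is. By totality this is an $r$-regroup step.
A round has at most $n+1$ steps.

By transitivity and (m2) for $\unrhd$, the result $P'$ of the round satisfies
$P'\unrhd P''$ for every partition $P''$ that refines $\Gamma(P)$. The result
of any later round is strictly preferred to $P'$, so it does not refine
$\Gamma(P)$. Hence different rounds have different values of $\Gamma(P)$, and
there are at most $F(n,r)$ rounds.
\end{proof}

\begin{lemma}\label{lem:F}
As $x=n/r\to\infty$, we have
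$\big((n+1)F(n,r)\big)^{1/n}\le(1+o(1))\,x/(\e\ln x)$.
\end{lemma}
\begin{proof}
Put $L:=\ln x$ and $\mu:=j/n$. The $j$th term of $F(n,r)$ is at most
$\e^{ng(\mu)}$, where
\[
g(\mu):=-\mu\ln\mu-(1-\mu)\ln(1-\mu)+(1-\mu)\ln(\mu x+1).
\]
If $\mu\le L^{-2}$, then $g(\mu)\le L-2\ln L+O(1)$. If $\mu\ge L^{-1/2}$, then
$g(\mu)\le L-\sqrt L+O(1)$. In the remaining range, uniformly,
\[
g(\mu)=L+\ln\mu-\mu L+o(1)\le L-\ln L-1+o(1),
\]
because $\ln(\mu L)-\mu L\le-1$. Finally $(n(n+1))^{1/n}\to1$, since $n\ge x$.
\end{proof}

\section{Rigid collections}
\label{sec:rigid}

Fix integers $m\ge1$ and $k\ge3$. Let $V$ consist of $m$ players $1,\dots,m$,
called \emph{anchors}, and $km$ further players. A \emph{team} is a set of
$k+1$ players of $V$ with exactly one anchor. A union of $j$ disjoint teams
can be partitioned into teams in $f(j):=(kj)!/k!^{\,j}$ ways. The multinomial
theorem and the bounds $(a/\e)^a\le a!\le\e a(a/\e)^a$ give
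\begin{equation}\label{eq:f}
j^{kj}/(\e k)^j\le f(j)\le j^{kj}.
\end{equation}
For a family $H$ of teams, an \emph{$H$-collection} is a possibly empty
collection of members of $H$.

\begin{definition}
An $H$-collection $M$ is \emph{$r$-rigid} if for every $A\subseteq M$ with
$|A|\le r$ the only $H$-collection with union $\bigcup A$ is $A$.
\end{definition}

Subcollections of $r$-rigid collections are $r$-rigid. Applying the definition
to $A=M\setminus M'$ gives the following.

\begin{note}\label{note:rigid}
Let $M$ be $r$-rigid and let $M'$ be an $H$-collection with
$\bigcup M'=\bigcup M$ and $|M\setminus M'|\le r$. Then $M'=M$.
\end{note}

We need a family $H$ that is not too large and has many rigid collections.

\begin{lemma}\label{lem:count}
Let $1\le r\le m$, $y:=m/r$ and $k\ge\ln y$. There is a family $H$ of teams
with $m\le|H|\le8m(\e y)^k$ whose number $\rho$ of $r$-rigid collections
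satisfies
\[
\ln\rho\ge m\,(k-1+1/r)\ln y-O(m\ln k).
\]
\end{lemma}
\begin{proof}
Put each team into $H$ independently with probability
\[
p:=\frac1{\e k\,r^k\,y^{1-1/r}}.
\]
Fix a partition $M$ of $V$ into teams and condition on $M\subseteq H$. A
\emph{flaw} of $M$ is a non-empty $A\subseteq M$ with $|A|\le r$ such that
some $H$-collection $B$ has $\bigcup B=\bigcup A$ and $B\cap A=\emptyset$. A
flaw has at least two members. Moreover $|B|=|A|$, and no member of $B$ lies
in $M$. So by \eqref{eq:binom} and \eqref{eq:f} the expected number of flaws
is at most
\[
\sum_{j=2}^r\binom mjf(j)p^j
\le\sum_{j=2}^r\big(\e m\,r^{k-1}p\big)^j
=\sum_{j=2}^r\Big(\frac{y^{1/r}}k\Big)^j
\le\frac{2y}{k^2}\le\frac{2m}{k^2}.
\]
There are at most $m(\e m)^k$ teams, so the conditional expectation of $|H|$
is at most $m+m(\e m)^kp\le2m(\e y)^k$. By Markov's inequality, with
conditional probability at least $1/2$ we have $|H|\le8m(\e y)^k$ and $M$ has
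at most $d:=8m/k^2$ flaws.

Summing over $M$, we find a family $H$ with $|H|\le8m(\e y)^k$ that contains
at least
\[
\tfrac12f(m)p^m\ge\tfrac12\Big(y^{\,k-1+1/r}/(\e k)^2\Big)^m
\]
partitions of $V$ with at most $d$ flaws each. This number is positive, so
$|H|\ge m\ge d$.

In each of these partitions delete one team from every flaw. What remains is
$r$-rigid. Indeed, if a remaining subcollection $A$ with $|A|\le r$ had the
same union as an $H$-collection $B\ne A$, then $A\setminus B$ would be a flaw
from which nothing was deleted. The original partition is determined by the
remaining collection and the at most $d$ deleted teams. By \eqref{eq:binom}
and $k\ge\ln y$, the number of choices for the deleted teams is at most
\[
\big(\e k^2(\e y)^k\big)^{8m/k^2}=\e^{O(m)}.
\]
Dividing by this number proves the lemma.
\end{proof}

\section{Programs}
\label{sec:programs}

We next describe a device that edits an $H$-collection one team at a time. It
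knows which players the collection covers. To learn how they are divided, it
must remove a team.

Below, $T$ and $T'$ range over $H\cup\{\emptyset\}$. We write $K+T$ for
$K\cup\{T\}$ if $T\in H$, and for $K$ if $T=\emptyset$. Functions on $H$ take
the value $0$ at $\emptyset$.

\begin{definition}
A \emph{program} consists of
\begin{itemize}
\item a finite set $Q$ of \emph{states};
\item a set of \emph{nodes} $b=(q,U_b)$, where $q\in Q$ and $U_b$ is the union
of some $H$-collection;
\item a set of \emph{instructions} $\alpha=(b,T,T',b')$, where $b,b'$ are
nodes, $T\subseteq U_b$, $T'\subseteq U_{b'}$ and
$U_b\setminus T=U_{b'}\setminus T'=:U_\alpha$.
\end{itemize}
A \emph{configuration} is a pair $(b,M)$, where $M$ is an $H$-collection with
union $U_b$. A \emph{transition} is a pair $(\alpha,K)$, where $K$ is an
$H$-collection with union $U_\alpha$. Its \emph{source} is $(b,K+T)$ and its
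\emph{target} is $(b',K+T')$. We require that
\begin{description}
\item[(p1)] each configuration is the source of at most one transition;
\item[(p2)] there are non-negative integer functions $w$ on $H$ and $\varphi$
on the nodes such that $\varphi(b)+w(T)<\varphi(b')+w(T')$ for every
instruction $(b,T,T',b')$.
\end{description}
\end{definition}

A configuration is \emph{final} if it is not a source. The \emph{run} from a
configuration follows transitions until it reaches a final configuration. It
is finite because $\varphi(b)+w(M)$ increases from source to target.

\begin{lemma}\label{lem:program}
Let $1\le s\le m\le|H|$. There is a program with
$\ln|Q|=O(s\ln(\e|H|/s))$ and a configuration $\gamma_0$ such that
\begin{enumerate}[(i)]
\item the collections in the configurations of the run from $\gamma_0$ are
exactly the $s$-rigid $H$-collections, and the run has at least as many
transitions as there are such collections;
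\item the program has exactly one final configuration;
\item $\gamma_0$ has the empty collection and is not a target.
\end{enumerate}
\end{lemma}
\begin{proof}
List the members of $H$ with anchor $i$ as $T_{i,1},\dots,T_{i,d_i}$. Put
$T_{i,0}:=\emptyset$ and $d_{m+1}:=0$. An $H$-collection is then described by
a string of $m$ digits, the $i$th of which lies in $\{0,\dots,d_i\}$. Write
all $s$-element sets of anchors one after another, obtaining a sequence
$j_0,\dots,j_{\sigma-1}$ with $\sigma=s\binom ms$.

The states are the tuples $(i,a,t,R)$ with
\[
1\le i\le m+1,\quad1\le a\le d_i+1,\quad0\le t\le\sigma,\quad
R\subseteq H,\quad|R|\le t\bmod s,
\]
where $t=0$ if $a=d_i+1$. Informally, $T_{i,a}$ is a candidate for addition,
$t$ counts the teams inspected, and $R$ holds those inspected most recently.
We abbreviate $(i,a,0,\emptyset)$ to $[i,a]$. The bound on $|Q|$ follows from
\eqref{eq:binom}. A state $(i,a,t,R)$ forms a node with every union $U$ of an
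$H$-collection in which all anchors are less than $i$.

In state $(i,a,t,R)$, with collection $M$ and $U=\bigcup M$, the program acts
as follows.
\begin{description}
\item[Backtrack,] if $a=d_i+1$ and $i>1$. Remove the team $T_{i-1,a'}$ of $M$
with anchor $i-1$, where $a'=0$ if there is none. Go to $[i-1,a'+1]$.
\item[Inspect,] if $a\le d_i$ and $t<\sigma$. Let $T$ be the team of $M$ with
anchor $j_t$, or $\emptyset$ if there is none. Remove $T$ and put it back. If
$R+T+T_{i,a}$ is not an $s$-rigid $H$-collection, go to $[i,a+1]$. Otherwise
go to $(i,a,t+1,R')$, where $R'=\emptyset$ if $s$ divides $t+1$, and $R'=R+T$
if not.
\item[Extend,] if $a\le d_i$ and $t=\sigma$. If $T_{i,a}$ meets $U$, go to
$[i,a+1]$. Otherwise add $T_{i,a}$ and go to $[m+1,1]$.
\end{description}
The instructions are those arising in this way from some configuration. The
node determines whether a team is removed and which anchor it has. The node
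and the removed team determine the rest of the instruction. So (p1) holds. The
only state without an action is $[1,d_1+1]$, and it forces $U=\emptyset$. This
proves (ii).

For (p2) put $W_i:=(|H|+\sigma+2)^{m+2-i}$ and $w(T_{i,a}):=aW_i$. At a node
with state $(i,a,t,R)$ let $\varphi:=aW_i+t$. For Backtrack we need
\[
(d_i+1)W_i+a'W_{i-1}<(a'+1)W_{i-1},
\]
which holds because $d_i\le|H|$. For the addition of $T_{i,a}$ we need
$aW_i+\sigma<W_{m+1}+aW_i$, which also holds. In all other cases $T=T'$, and
$\varphi$ increases because $\sigma<W_i$.

Let $\gamma_0$ have state $[m+1,1]$ and the empty collection. Every transition
into this state adds a team, so (iii) holds.

To prove (i), suppose the program is in state $[i,a]$ with $a\le d_i$ and $M$
is $s$-rigid. The families tested by Inspect are subfamilies of $M+T_{i,a}$.
If all tests succeed, then every subfamily of $M+T_{i,a}$ with at most $s$
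members is contained in a tested one. Extend checks disjointness. Hence the
program adds $T_{i,a}$ if $M+T_{i,a}$ is an $s$-rigid $H$-collection, and
otherwise reaches $[i,a+1]$ with $M$ unchanged. So only $s$-rigid collections
occur in the run.

It also follows that, started in state $[m+1,1]$ with an $s$-rigid $M$, the
program tries the strings obtained from $M$ by increasing one digit and
setting all later digits to zero. It tries them in increasing lexicographic
order and returns to $[m+1,1]$ with the first one that describes an $s$-rigid
collection. The lexicographic successor of $M$ among the $s$-rigid
collections, if it exists, is one of these strings. Indeed, erasing its digits
after the first place where it differs from $M$ leaves an $s$-rigid collection
that still exceeds $M$. So the run meets every $s$-rigid collection in state
$[m+1,1]$, and none of these configurations is final.
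\end{proof}

\section{From programs to games}
\label{sec:games}

Fix a program and an integer $r\ge1$ with $y:=m/r\ge2$. We shall represent the
current node by one large coalition, using an additional set $Y$ of players.
Writing down all of $U_b$ in $Y$ would cost too many players. It is enough to
distinguish nodes that are close to each other.

\begin{lemma}\label{lem:colours}
There are a colouring $\chi$ of the nodes, a set $Y$ with
$|Y|=O(\ln|Q|+rk\ln y)$ and a subset $Y_c\subseteq Y$ for each colour $c$ such
that
\begin{enumerate}[(i)]
\item if $\chi(b)=\chi(b')$, then $|U_b|=|U_{b'}|$, and if in addition
$|U_b\mathbin\triangle U_{b'}|\le2r(k+1)$, then $b=b'$;
\item $|Y_c\setminus(Y_{c'}\cup Y_{c''})|>r$ whenever $c\notin\{c',c''\}$;
\item no two of the sets $Y_c$ cover $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:binom}, for each $b$ at most
$\Delta_0:=\lfloor|Q|(\e y)^{2r(k+1)}\rfloor$ nodes $b'$, including $b$,
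satisfy $|U_b\mathbin\triangle U_{b'}|\le2r(k+1)$. A greedy colouring with
$\Delta_0$ colours gives different colours to any two distinct such nodes.
Append to the colour of $b$ the number of anchors in $U_b$. This yields (i),
with a palette of $\Delta:=(m+1)\Delta_0\ge3$ colours.

Let $|Y|=\ell:=16r+\lceil384\ln\Delta\rceil$, which is of the stated order.
Choose the sets $Y_c$ independently and uniformly among the subsets of $Y$. If
$c\notin\{c',c''\}$, each element lies in $Y_c\setminus(Y_{c'}\cup Y_{c''})$
with probability at least $1/8$, independently of the others. By Hoeffding's
inequality this set has at most $\ell/16$ elements with probability at most
$\e^{-\ell/128}<\Delta^{-3}$. As $\ell/16\ge r$, some choice satisfies (ii).
Since there are at least three colours, (ii) implies (iii).
\end{proof}

Let $N$ be the disjoint union of $V$, $Y$ and any non-empty set $Z$. The
\emph{hubs} of a node $b$ and of an instruction $\alpha=(b,T,T',b')$ are
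\[
G_b:=Z\cup(V\setminus U_b)\cup Y_{\chi(b)},\qquad
G_\alpha:=Z\cup(V\setminus U_\alpha)\cup Y_{\chi(b)}\cup Y_{\chi(b')}.
\]
In an instruction $b\ne b'$, since $b=b'$ would force $T=T'$ and contradict
(p2). Hence $\chi(b)\ne\chi(b')$ by Lemma~\ref{lem:colours}(i). No hub equals
$N$, by Lemma~\ref{lem:colours}(iii).

\begin{note}\label{note:hub}
A hub $G$ determines its node or instruction.
\end{note}
\begin{proof}
By Lemma~\ref{lem:colours}(ii), the colours of the one or two nodes involved
are those $c$ with $Y_c\subseteq G$. For such a node $b$, the set $U_b$
consists of $V\setminus G$ and at most $k+1$ further players. So $G$ and the
colour determine $b$, by Lemma~\ref{lem:colours}(i). For an instruction we
then have $T=U_b\cap G$ and $T'=U_{b'}\cap G$. By (p2), at most one of
$(b,T,T',b')$ and $(b',T',T,b)$ is an instruction.
\end{proof}

A \emph{position} is a configuration or a transition. The \emph{ends} of a
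transition are its source and target, and a configuration is its own only end.
The \emph{colours} of a position are the colours of the nodes of its ends. To
a position $\pi=(b,K)$ or $\pi=(\alpha,K)$ with hub $G$ we assign the
partition
\[
P(\pi):=\{G\}\cup K\cup\{\{i\}\mid i\in Y\setminus G\}.
\]

\begin{lemma}\label{lem:separate}
Suppose that $\delta(P(\pi),P(\pi'))\le r$.
\begin{enumerate}[(i)]
\item The colours of one of the two positions are among those of the other.
\item If an end $(b,M)$ of $\pi$ and an end $(b',M')$ of $\pi'$ have the same
colour, then $b=b'$ and $|M\setminus M'|=|M'\setminus M|\le r$.
\item If $M=M'$ for all such pairs of ends, then $\pi=\pi'$ or one of
$\pi,\pi'$ is an end of the other.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G,G'$ be the hubs and $K,K'$ the collections of $\pi,\pi'$.

(i) Suppose $c$ is a colour of $\pi$ but not of $\pi'$. Then $Y_c\setminus G'$
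has more than $r$ players. They are singletons in $P(\pi')$ and belong to the
hub in $P(\pi)$. So $|P(\pi')\setminus P(\pi)|>r$. If $\pi'$ also had a colour
that $\pi$ lacks, the symmetric inequality would hold too, contrary to the
assumption.

(ii) Equal colours give $|M|=|M'|$, and so $|M\setminus M'|=|M'\setminus M|$.
By symmetry assume $|P(\pi)\setminus P(\pi')|\le r$. Write $M=K+T$ and
$M'=K'+T'$. We distinguish two cases.

\emph{Case 1.} $G\ne G'$. Then $P(\pi)\setminus P(\pi')$ contains $G$ and all
of $K\setminus K'$. Hence $|M\setminus M'|\le|K\setminus K'|+1\le r$.

\emph{Case 2.} $G=G'$. Then $T=T'$ by Note~\ref{note:hub}. Hence
$|M\setminus M'|=|K\setminus K'|\le r$.

In both cases $|U_b\mathbin\triangle U_{b'}|\le2r(k+1)$, so $b=b'$.

(iii) By (i) and (ii), the ends of one position are among those of the other.
This proves the claim unless both are transitions. In that case they have the
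same two ends. The source of each is the end with the smaller value of
$\varphi(b)+w(M)$, so they coincide by (p1).
\end{proof}

We now define the game. The members of $H$, the singletons in $Y$ and the hubs
are called \emph{legal}. For $T\in H$, $i\in Y$ and nodes $b$ put
\[
v(T):=w(T),\qquad v(\{i\}):=0,\qquad v(G_b):=\varphi(b),
\]
and for instructions $\alpha=(b,T,T',b')$ put
\[
v(G_\alpha):=\varphi(b)+w(T)+\tfrac12.
\]
This is well defined by Note~\ref{note:hub}. Put $v(N):=-1$. Every other
coalition has value $-\Lambda$, where $\Lambda$ is $2$ plus the sum of the
values of all legal coalitions.

A partition into legal coalitions contains exactly one hub, because it must
cover $Z$. So it is of the form $P(\pi)$. Consequently
\begin{equation}\label{eq:levels}
v(P(\pi))\ge0,\qquad v(\{N\})=-1,\qquad
v(P)\le-2\ \text{ for all other partitions }P.
\end{equation}

\begin{lemma}\label{lem:simulate}
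Consider the utilitarian order of $v$.
\begin{enumerate}[(i)]
\item If $\pi$ is a transition with source $\gamma$ and target $\gamma'$, then
$P(\gamma)\to P(\pi)$ by a merge and $P(\pi)\to P(\gamma')$ by a split.
\item If all configurations of the run from $\gamma$ have $r$-rigid
collections, then there is exactly one iteration of $r$-regroup from
$P(\gamma)$. It follows the run as in (i).
\item If there is exactly one final configuration, then exactly one partition
is closed under merge and split.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let the instruction be $\alpha=(b,T,T',b')$. Merging $G_b$ with $T$, if
non-empty, and the singletons of $Y_{\chi(b')}\setminus Y_{\chi(b)}$ yields
$G_\alpha$ and gains $\frac12$. Splitting $G_\alpha$ into $G_{b'}$, the team
$T'$, if non-empty, and the singletons of $Y_{\chi(b)}\setminus Y_{\chi(b')}$
gains at least $\frac12$, by (p2).

(ii) Let $\pi$ be a position of the run and let $P(\pi)\to P'$. By
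\eqref{eq:levels}, $P'=P(\pi')$ for some $\pi'\ne\pi$. By
Lemma~\ref{lem:separate}(ii) and Note~\ref{note:rigid}, the hypothesis of
Lemma~\ref{lem:separate}(iii) holds. So one of $\pi,\pi'$ is an end of the
other. By (i), values increase from a source to its transition and from there
to the target. Hence $\pi'$ is the transition with source $\pi$ or the target
of $\pi$. In either case it is the next position of the run.

(iii) By \eqref{eq:levels}, $\{N\}$ can be split into any $P(\pi)$, and every
partition other than $\{N\}$ and the $P(\pi)$ can be merged into $\{N\}$. By
(i), $P(\pi)$ is not closed unless $\pi$ is the final configuration. Since
iterations exist, some partition is closed.
\end{proof}

\section{The duration of coalition formation}
\label{sec:main}

We can now combine the three constructions.

\begin{theorem}\label{thm:total}
Let $r\ge1$ and let $n/r$ be sufficiently large. The following holds, where
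$o(1)$ tends to $0$ as $n/r\to\infty$.
\begin{enumerate}[(i)]
\item Every total comparison relation on $n$ players satisfies
\[
\dur_r(\rhd)\le\left(\frac{(1+o(1))\,n}{\e\,r\ln(n/r)}\right)^n.
\]
\item There are a TU-game on $n$ players and a partition $P_0$ such that, for
the utilitarian order, there is exactly one iteration of $r$-regroup from
$P_0$. It consists of merges and splits, and its length is at least
\[
\left(\frac{(1-o(1))\,n}{\e\,(2r-1)\ln(n/r)}\right)^n.
\]
\item In this game all iterations of merge and split, and all iterations of
$r$-regroup, from all partitions, have the same outcome. It is the unique
partition of maximal value.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) This follows from Lemmas~\ref{lem:schedule} and~\ref{lem:F}.

(ii) Put $x:=n/r$, $L:=\ln x$, $\theta:=2-1/r$ and
\[
k:=\lceil\theta L\rceil-1,\qquad
m:=\left\lfloor\frac{n-n/L^2}{k+1}\right\rfloor,\qquad y:=m/r.
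\]
Since $n\ge x$, we have
\[
m(k+1)=n\,(1-O(L^{-2})),\qquad\ln y=L-\ln(\theta L)+o(1).
\]
In particular $y\ge2$ and $k\ge\max(3,\ln y)$ for large $x$.

Take $H$ from Lemma~\ref{lem:count} and the program of Lemma~\ref{lem:program}
with $s=r$. As $\e|H|/r\le8(\e y)^{k+1}$, we have $\ln|Q|=O(rk\ln y)$. So by
Lemma~\ref{lem:colours}
\[
|Y|=O(rL^2)=O(nL^2/x)=o(n/L^2).
\]
We can therefore choose $Z$, with $|Z|\ge2$, so that there are exactly $n$
players. Take the game of Section~\ref{sec:games} and $P_0:=P(\gamma_0)$. By
Lemmas~\ref{lem:program}(i) and~\ref{lem:simulate}(ii), the iteration from
$P_0$ is unique, consists of merges and splits, and has at least $\rho$ steps.
Since $k-1+1/r=(k+1)-\theta$, Lemma~\ref{lem:count} gives
\begin{align*}
\frac{\ln\rho}n
&\ge\big(1-O(L^{-2})\big)\Big(1-\frac\theta{k+1}\Big)\ln y
 -O\Big(\frac{\ln k}k\Big)\\
&=L-\ln(\theta L)-1-o(1).
\end{align*}
So $\rho^{1/n}\ge(1-o(1))\,x/(\e\theta L)$, and $x/\theta=n/(2r-1)$.

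(iii) By Lemmas~\ref{lem:program}(ii) and~\ref{lem:simulate}(iii), only one
partition is closed under merge and split. Every partition closed under
$r$-regroup and every partition of maximal value has this property.
\end{proof}

Totality cannot be dropped from (i). Given two TU-games $v_1,v_2$ on $N$,
define their \emph{dominance relation} by
\[
A\rhd B\quad\text{iff}\quad v_1(A)>v_1(B)\text{ and }v_2(A)>v_2(B).
\]
It is a comparison relation, being the intersection of two such relations.

\begin{theorem}\label{thm:partial}
Let $n\to\infty$ and $1\le r=o(n/\ln^3n)$. The maximum of $\dur_r(\rhd)$ over
all comparison relations on $n$ players is
\[
\left(\frac{(1+o(1))\,n}{\e\ln n}\right)^n.
\]
The same holds for the maximum over the dominance relations of pairs of
TU-games.
\end{theorem}
\begin{proof}
The upper bound follows from the first claim of Lemma~\ref{lem:schedule} and
from Lemma~\ref{lem:F} applied to $F(n,1)$.

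For the lower bound we use the second criterion to enforce a conservation law,
which takes over the role of rigidity. Put $L:=\ln n$ and $n':=\sqrt{nrL}$.
Then $rL^2=o(n')$ and $n'=o(n/L)$. Let
\[
k:=\lceil L\rceil-1,\qquad m:=\lfloor(n-n')/(k+1)\rfloor,
\]
so that $m\ge2r$ for large $n$. Let $H$ consist of all teams; then
$\ln|H|=O(L^2)$. Every $H$-collection is $1$-rigid. So the run of the program
of Lemma~\ref{lem:program} with $s=1$ has at least $f(m)$ transitions, and by
\eqref{eq:f}
\begin{equation}\label{eq:all}
\frac{\ln f(m)}n\ge\frac{km\ln m-m\ln(\e k)}n=L-\ln L-1-o(1).
\end{equation}

Let $D:=(|H|+1)^{2r}$. Choose $h:H\to\{1,\dots,D\}$ such that $h(A)\ne h(B)$
for all distinct $A,B\subseteq H$ with $|A|,|B|\le r$. Such a function exists:
there are fewer than $D$ such pairs, and a uniformly random function fails on
each with probability at most $1/D$.

Extend the states by a counter $\eta\in\{0,\dots,mD\}$, writing the new nodes
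as $(b,\eta)$. Replace each instruction $(b,T,T',b')$ by all instructions
\[
\big((b,\eta),T,T',(b',\eta')\big)\quad\text{with}\quad
\eta-h(T)=\eta'-h(T').
\]
Properties (p1) and (p2) are inherited. Along the run from $\gamma_0$ with
counter $0$ we have $\eta=h(M)$, so the counter stays in range and the run has
the same length as before. The new program has $\ln|Q|=O(rL^2)$. Hence
$|Y|=O(rL^2)=o(n')$, and Section~\ref{sec:games} yields a game $v$ on exactly
$n$ players.

Extend $h$ to all coalitions. On the hub of a node $(b,\eta)$ let it be
$-\eta$. On the hub of the instruction displayed above let it be $h(T)-\eta$.
On the remaining coalitions outside $H$ let it be $0$. Then
\begin{equation}\label{eq:conserve}
h(P(\pi))=h(M)-\eta\qquad\text{for every end }((b,\eta),M)\text{ of }\pi.
\end{equation}
Put $v_1:=v+\lambda h$ and $v_2:=v-\lambda h$, where $\lambda$ exceeds
$|v(A)-v(B)|$ for all collections $A,B$. As $h$ takes integer values, the
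dominance relation is
\[
A\rhd B\quad\text{iff}\quad v(A)>v(B)\text{ and }h(A)=h(B).
\]
By \eqref{eq:conserve}, the merges and splits of Lemma~\ref{lem:simulate}(i)
remain applicable.

Conversely, let $P(\pi)\to P'$ by $r$-regroup. Then $P'=P(\pi')$ for some
$\pi'\ne\pi$ by \eqref{eq:levels}, and $h(P(\pi'))=h(P(\pi))$. Consider ends
of $\pi$ and $\pi'$ with the same colour and with collections $M$ and $M'$. By
Lemma~\ref{lem:separate}(ii) they have the same node, and hence the same
counter. So \eqref{eq:conserve} gives $h(M\setminus M')=h(M'\setminus M)$.
These two families are disjoint and have at most $r$ members each, so by the
choice of $h$ both are empty. Thus Lemma~\ref{lem:separate}(iii) applies. As
in the proof of Lemma~\ref{lem:simulate}(ii), the only iteration from the
initial partition follows the run. Now \eqref{eq:all} gives the bound.
\end{proof}

\section{Applications}
\label{sec:appl}

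\subsection{Transfers and swaps}

Consider any set of rules that includes merge and split and whose steps are
all $r$-regroup steps. Parts (ii) and (iii) of Theorem~\ref{thm:total} then
hold for this set as well, since the iteration from $P_0$ uses only merges and
splits.

A transfer moves some players from one coalition to another, and a swap
exchanges players between two coalitions. Both are $2$-regroup steps. So for
the utilitarian order and the four rules proposed in \cite{AW09}, a shortest
iteration can have $((1-o(1))\,n/(3\e\ln n))^n$ steps, even when the outcome
is unique. This is within a factor $(3+o(1))^n$ of the number of all
partitions.

\subsection{The arrival of one player}

In applications the rules are often run again after a small change of the
game. The lower bound already applies in this situation.

\begin{note}
For sufficiently large $n/r$ there are a TU-game on $n$ players and a player
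$z$ with the following property for the utilitarian order. The set
$N\setminus\{z\}$ has a unique partition $P^-$ of maximal value, and every
iteration of $r$-regroup from $P^*:=P^-\cup\{\{z\}\}$ has at least the length
stated in Theorem~\ref{thm:total}(ii).
\end{note}
\begin{proof}
Take the game from the proof of Theorem~\ref{thm:total}, let $G$ be the hub of
$\gamma_0$, and choose $z\in Z$. Change the values of $\{z\}$ and
$G\setminus\{z\}$ to $0$ and $-\frac12$. Let $P^-$ consist of
$G\setminus\{z\}$ and the singletons of $Y\setminus G$. Since $|Z|\ge2$ and
$V\subseteq G$, this is the only partition of $N\setminus\{z\}$ without a
coalition of value $-\Lambda$. So it is the unique one of maximal value. For
the same reason \eqref{eq:levels} remains true, except that
$v(P^*)=-\frac12$.

A first step from $P^*$ therefore leads to some $P(\pi)$. We have
$P(\pi)\cap P^*\subseteq P_0$ and $|P_0|<|P^*|$, so
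$\delta(P_0,P(\pi))\le\delta(P^*,P(\pi))\le r$. By Lemma~\ref{lem:separate},
Note~\ref{note:rigid} and Lemma~\ref{lem:program}(iii), $\pi$ is $\gamma_0$ or
the first transition of the run. From there the iteration follows the run as
before.
\end{proof}

\subsection{Other orders}

The Nash order compares products of values. Replacing each $v(S)$ by
$2^{v(S)}$ transfers parts (ii) and (iii) of Theorem~\ref{thm:total} to it.

Hedonic games behave differently. Suppose that each player has a preorder on
the coalitions containing him, and that a step must leave all players at least
as well off and one strictly better off. That player strictly prefers his new
coalition to all his earlier ones, so it has not occurred before. Hence every
iteration has fewer than $2^n$ steps, for every $r$.

\section{Conclusions}
\label{sec:concl}

A $\mathbb D_c$-stable partition, if there is one, can always be reached in
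$n$ steps. A unique outcome may require superexponentially many, under every
schedule, whenever the rules are limited to $r$-regroup steps with $r=o(n)$.
For total comparison relations and $n/r\to\infty$, the $n$th root of the
worst-case duration is of order $(n/r)/\ln(n/r)$. For partial ones it stays
asymptotic to $n/(\e\ln n)$ as long as $r=o(n/\ln^3n)$.

The two constants in Theorem~\ref{thm:total} agree for $r=1$ and differ by the
factor $2-1/r$ in general. We do not know the right constant for $r\ge2$. We
also leave open the worst case for the leximin order, for which we have only
the upper bound, and for games with a description of polynomial size.

\begin{thebibliography}{99}

\bibitem{AS16}
N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem{AR06}
K.~R. Apt and T.~Radzik.
\newblock Stable partitions in coalitional games, 2006.
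\newblock arXiv:cs/0605132.

\bibitem{AW09}
K.~R. Apt and A.~Witzel.
\newblock A generic approach to coalition formation.
\newblock {\em International Game Theory Review}, 11(3):347--367, 2009.
\newblock arXiv:0709.0435.

\bibitem{BBW22}
F.~Brandt, M.~Bullinger, and A.~Wilczynski.
\newblock Reaching individually stable coalition structures, 2022.
\newblock arXiv:2211.09571.

\bibitem{DS10}
D.~Dumrauf and T.~S\"u{\ss}.
\newblock On the complexity of local search for weighted standard set
problems, 2010.
\newblock arXiv:1004.0871.

\bibitem{EGG22}
E.~Elkind, A.~Ghosh, and P.~W. Goldberg.
\newblock Complexity of deliberative coalition formation, 2022.
\newblock arXiv:2202.12594.

\bibitem{HHH26}
S.~Heimann, H.~P. Hoang, and S.~Hougardy.
\newblock Exponential local search in bounded-occurrence MAX-CSP, 2026.
\newblock arXiv:2610.16898.

\bibitem{HVW18}
M.~Hoefer, D.~Vaz, and L.~Wagner.
\newblock Dynamics in matching and coalition formation games with structural
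constraints.
\newblock {\em Artificial Intelligence}, 262:222--247, 2018.

\bibitem{HGD94}
J.~Horn, D.~E. Goldberg, and K.~Deb.
\newblock Long path problems.
\newblock In {\em Parallel Problem Solving from Nature III}, LNCS 866, pages
149--158. Springer, 1994.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton.
\newblock Nonrandom binary superimposed codes.
\newblock {\em IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

\bibitem{KV26}
A.~Kaznatcheev and W.~Volgering.
\newblock All ascents exponential from valued constraint graphs of pathwidth
three, 2026.
\newblock arXiv:2601.16156.

\bibitem{Rud96}
G.~Rudolph.
\newblock How mutation and selection solve long-path problems in polynomial
expected time.
\newblock {\em Evolutionary Computation}, 4(2):195--205, 1996.

\bibitem{SHDHB09}
W.~Saad, Z.~Han, M.~Debbah, A.~Hj{\o}rungnes, and T.~Ba\c{s}ar.
\newblock Coalitional game theory for communication networks.
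\newblock {\em IEEE Signal Processing Magazine}, 26(5):77--97, 2009.

\bibitem{SY91}
A.~A. Sch\"affer and M.~Yannakakis.
\newblock Simple local search problems that are hard to solve.
\newblock {\em SIAM Journal on Computing}, 20(1):56--87, 1991.

\bibitem{SW13}
M.~Sviridenko and J.~Ward.
\newblock Large neighborhood local search for the maximum set packing problem,
2013.
\newblock arXiv:1302.4347.

\bibitem{Yeh86}
D.~Y. Yeh.
\newblock A dynamic programming approach to the complete set partitioning
problem.
\newblock {\em BIT}, 26(4):467--474, 1986.

\end{thebibliography}

\end{document}
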